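\documentclass[notitlepage,nofootinbib,tightenlines]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\ev}[1]{\langle #1\rangle}

\begin{document}

\title{From the decay of out-of-time-ordered correlators\\ to entropic uncertainty and thermalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Can two observers both predict a local measurement of a chaotic quantum system? We prove an entropic uncertainty relation, with quantum memory, whose bound is set by an out-of-time-ordered correlator (OTOC). Let $V_s$ and $W_t$ be $\pm1$-valued observables with random labels, such as random measurement times. Every finite-dimensional tripartite state obeys $\E_sH(V_s|B)+\E_tH(W_t|C)\ge1-\frac{\pi^2}{2}F^{1/4}$. Here $F$ is a label-averaged OTOC of the measured system. At infinite temperature, it is a four-point function of products of two observables. The bound contains no dimension and approaches a full bit as $F\to0$. We then study lattice systems at nonzero temperature under one hypothesis: In the thermodynamic limit, the ordinary four-point OTOCs of all mean-zero local operators have vanishing time averages. Three consequences follow. (i) On long-time average, any fixed number of observers hold, in total, at most one copy's worth of information about a local observable. (ii) In one subspace of thermal weight $1-\varepsilon$, every state is locally thermal to accuracy $\varepsilon$, in time-averaged trace distance, after a time independent of the system size. (iii) The Connes--Narnhofer--Thirring dynamical entropy vanishes. We verify the hypothesis for a disordered Clifford kicked Ising chain, and we bound $F$ for Haar-random brickwork circuits. We do not verify the hypothesis for any time-independent Hamiltonian.
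\end{abstract}

\maketitle

Who can predict a chaotic quantum system? Suppose that Alice holds a many-body system and measures one spin at a randomly chosen time. Bob and Charlie each hold a memory correlated with the system. They learn the time and, without communicating, try to guess the outcome. If the system is classical, both can succeed, however chaotic the motion: Each keeps a copy of the initial condition. If the system is quantum, two theories suggest an obstruction. Entropic uncertainty relations limit what two memories can know about incompatible observables~\cite{MU,RB,Berta}. The decay of the \emph{out-of-time-ordered correlator} (OTOC) shows that chaos makes observables at different times incompatible~\cite{SS,MSS,Hosur}.

Yunger Halpern, Bartolotta, and Pollack set out to join the two theories~\cite{YBP}. They proved an uncertainty relation whose bound contains the quasiprobability behind the OTOC. Scrambling enters that bound at second order in a weak coupling, and the bound falls short of the entropies by a gap that grows linearly with the system size. They proposed conditioning on a quantum memory as a next step. Their work raises a basic question: How much uncertainty does OTOC decay force in a large system?

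We show that, on time average, it forces as much as mutual unbiasedness does. Theorem~\ref{thm:main} is an explicit inequality for $\pm1$-valued observables in any finite system. It bounds the sum of Bob's and Charlie's average uncertainties by one bit, minus a power of an averaged OTOC. Theorem~\ref{thm:limit} covers arbitrary local measurements, any fixed number of observers, and any nonzero temperature. It assumes only that the four-point OTOCs of all mean-zero local operators have zero time average in the thermodynamic limit.

The same mechanism links scrambling to thermalization. A record of the initial state is a classical memory, which any number of observers can copy. Such a record must therefore be almost useless for prediction. Theorem~\ref{thm:therm} makes this precise. If one averaged OTOC, evaluated over a finite time, is small, then every state in one subspace of large thermal weight has nearly thermal expectation values at most later times. Under the hypothesis of Theorem~\ref{thm:limit}, it follows that the quantum version of the Kolmogorov--Sinai entropy is zero (Corollary~\ref{cor}).

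Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:intuit} gives the physical argument, and Sec.~\ref{sec:formal} states the resulting relation. We evaluate the relation for a random circuit in Sec.~\ref{sec:haar}, pass to the thermodynamic limit in Sec.~\ref{sec:limit}, and treat thermalization in Sec.~\ref{sec:therm}. The appendices contain the proofs.

\section{Background}
\label{sec:back}

\subsection{Entropic uncertainty relations with quantum memory}

Let $\rho_{ABC}$ be a state of a system $A$ and memories $B$ and $C$. Measuring an observable $V=\sum_vv\,\Pi^V_v$ of $A$ leaves $B$ in the unnormalized states $\Tr_A(\Pi^V_v\rho_{AB})$. Bob's uncertainty is
\begin{equation}
H(V|B):=\sum_vS\big(\Tr_A[\Pi^V_v\rho_{AB}]\big)-S(\rho_B),\qquad S(X):=-\Tr X\log X .
\end{equation}
The symbol $\log$ denotes the base-two logarithm. $H(V)$ is the outcome's Shannon entropy, and Bob's information is $I(V{:}B):=H(V)-H(V|B)$. The standard relation with two memories is~\cite{RB,Berta}
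\begin{equation}
\label{eq:berta}
H(V|B)+H(W|C)\ge-\log c,\qquad c:=\max_{v,w}\|\Pi^V_v\Pi^W_w\|^2 .
\end{equation}
For $\pm1$-valued observables, the bound is one bit if $V$ and $W$ anticommute. It vanishes if they share even one eigenvector, a feature invisible to the thermal correlators of a large system. Tomamichel and H\"anggi replaced $c$ with an effective overlap that depends on $\rho_A$ and avoids this defect~\cite{TH}. Still, no relation for a single pair of observables can yield a full bit from a vanishing OTOC (Sec.~\ref{sec:analysis}).

Guessing games with many observables are known as monogamy-of-entanglement games~\cite{TFKW}. Recent bounds for Haar-random and Pauli observables underlie uncloneable encryption~\cite{BBC,BDF}. Our observables are supplied by the dynamics, and their number stays fixed as the system grows.

\subsection{Out-of-time-ordered correlators}

For operators $V$ and $W$, with $W(t)$ evolving in the Heisenberg picture, the four-point OTOC is
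\begin{equation}
\label{eq:otoc}
F_{V,W}(t):=\ev{W^\dag(t)\,V^\dag\,W(t)\,V}.
\end{equation}
In a large chaotic system, $F_{V,W}(t)$ is expected to decay if $V$ and $W$ are local and have zero mean~\cite{MSS,HBZ}. Shenker and Stanford gave the decay a meaning that we will use: A perturbation at a distant time destroys the local correlations between a system and its purification~\cite{SS}. Hosur \emph{et al.} showed that the OTOC, averaged over all Pauli operators on two regions, determines a R\'enyi mutual information~\cite{Hosur}.

Several works connect scrambling to the thermalization of particular families of states. Lensky and Qi treated typical unentangled states~\cite{LQ}. Yang \emph{et al.} related the thermalization of random product states to operator growth~\cite{Yang}. Closest to Sec.~\ref{sec:therm} is the work of Vikram~\cite{Vikram}. He showed that the OTOC between an observable and the projector onto a subspace of initial states controls, at a given time, the thermalization of almost all states in every basis of that subspace. In the main application, the subspace is defined by a pure state of a finite core. Extrapolating to later times requires the OTOC of an extremal projector~\cite{Vikram,Vikram2}.

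\section{Intuitive construction of the uncertainty relation}
\label{sec:intuit}

Let $\ket\xi$ be a pure state of the system and the memories, with the system at infinite temperature. Let $V$ and $W$ be Pauli operators. Suppose that Bob can predict $V(s)$ at many times $s$. Then he has observables $b_s$ with $V(s)b_s\ket\xi=\ket\xi$. The average
\begin{equation}
P:=\E_s\,V(s)\,b_s
\end{equation}
tests his correlation with Alice, and $P\ket\xi=\ket\xi$.

Now perturb the system with $W(t)$. By the butterfly effect, the perturbed state should fail Bob's test: $PW(t)\ket\xi\approx0$. But suppose that Charlie can predict $W(t)$, so that $W(t)\ket\xi=c_t\ket\xi$ for an observable $c_t$ of his memory. Then Charlie can produce the same perturbation without touching Alice or Bob. His action cannot affect their test, so $PW(t)\ket\xi=c_t\ket\xi$, a unit vector. The butterfly effect thus forbids both predictions from succeeding.

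To treat imperfect predictions, define $Q:=\E_tW(t)c_t$. We will choose the $b_s$ so that $\|\xi-P\xi\|^2$ is at most Bob's conditional entropy, and likewise for Charlie. We will also show that a small OTOC makes $P\xi$ and $Q\xi$ nearly orthogonal. The squared distances from a unit vector to two orthogonal vectors sum to at least one. This ``one'' is the bit of uncertainty.

\section{Formalization of the uncertainty relation}
\label{sec:formal}

\subsection{Setup}

Let $\{V_s\}$ and $\{W_t\}$ be families of Hermitian operators of norm at most one on a $d$-dimensional system $A$. Each family carries a probability distribution on its labels. The labels may be times, as in $V_s=V(s)$, but need not be. The labels $s,s',t,t'$ are drawn independently. With $|X|^2:=X^\dag X$, define
\begin{equation}
\label{eq:F}
\F:=\E_{s,s'}\,\big|\,\E_t\,W_tV_sV_{s'}W_t\,\big|^2,\qquad F:=\Tr(\rho_A\F)\in[0,1].
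\end{equation}
We call $F$ the \emph{averaged OTOC}. In a general state, it is an out-of-time-ordered product of eight operators. If $\rho_A=\id/d$, it is an average of the four-point function~\eqref{eq:otoc}:
\begin{equation}
\label{eq:F4}
F=\E\,\tau\big(z^\dag y^\dag z\,y\big),\qquad y:=V_sV_{s'},\quad z:=W_tW_{t'},\quad\tau:=\tfrac1d\Tr .
\end{equation}

\subsection{Entropic uncertainty relation governed by the OTOC}

\begin{theorem}
\label{thm:main}
Let every $V_s$ and $W_t$ have eigenvalues $\pm1$. Every finite-dimensional state $\rho_{ABC}$ satisfies
\begin{equation}
\label{eq:main}
\E_s\,H(V_s|B)+\E_t\,H(W_t|C)\ \ge\ 1-\frac{\pi^2}{2}\,F^{1/4}.
\end{equation}
\end{theorem}

In the other direction, uncertainty forces an OTOC to be small.

\begin{proposition}
\label{prop:conv}
In the setting of Theorem~\ref{thm:main}, let $u$ be a Haar-random unitary in the algebra generated by the $V_s$. Let $F_{\rm alg}:=\E_{t,u}\,\tau(W_tu^\dag W_tu)$. Some state with $\rho_A=\id/d$ satisfies
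\begin{equation}
\E_s\,H(V_s|B)+\E_t\,H(W_t|C)\le1-\frac{F_{\rm alg}}{2\ln2}.
\end{equation}
\end{proposition}

Both statements are proved in App.~\ref{app:main}.

\subsection{Analysis}
\label{sec:analysis}

\textbf{Strength of the bound:} The right-hand side of Ineq.~\eqref{eq:main} depends on the state only through $\rho_A$. It contains neither the system's dimension nor the memories'. Its leading term is optimal: If Bob purifies a maximally mixed $A$, the left-hand side is at most one. We do not claim that the exponent $1/4$ or the constant is optimal. The bound is positive when $F<(2/\pi^2)^4\approx1.7\times10^{-3}$.

\textbf{A two-sided relation:} Let $\Delta$ be one minus the infimum of the left-hand side of Ineq.~\eqref{eq:main} over states with $\rho_A=\id/d$. Let $V_s$ range uniformly over the Pauli strings on one region. Let $W_t$ range uniformly over the Pauli strings on another region, evolved for a fixed time. Both $F$ and $F_{\rm alg}$ then equal the Pauli-averaged OTOC of~\cite{Hosur}, so
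\begin{equation}
\frac{F}{2\ln2}\le\Delta\le\frac{\pi^2}{2}F^{1/4}.
\end{equation}
For these families, near-maximal uncertainty is equivalent to OTOC decay.

\textbf{The need for random labels:} For a single pair of observables, $F_{\rm alg}=\frac12[1+\tau(WVWV)]$. If their OTOC vanishes, Proposition~\ref{prop:conv} gives a state with total uncertainty at most $1-1/(4\ln2)\approx0.64$. This agrees with the numerical observation, discussed in~\cite{YBP}, that scrambling does not make simple choices of two operators' eigenbases mutually unbiased. The full bit appears when many times are considered together.

\section{A random spin chain}
\label{sec:haar}

Consider a qubit chain that evolves under a brickwork circuit of independent Haar-random two-qubit gates. Let $V$ and $W$ be nonidentity Pauli operators on site $0$, and count time in layers.

\begin{proposition}
\label{prop:haar}
Let $V_s=V(s)$, with $s$ uniform on $\{1,\dots,T\}$, and $W_t=W(t)$, with $t$ uniform on $\{6T+1,\dots,7T\}$. Let the chain contain the sites $[-7T,7T]$, and let $\rho_A=\id/d$. Then, on average over the gates,
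\begin{equation}
\E\,F=O(1/T)\qquad\text{and}\qquad\E\,\Delta=O(T^{-1/4}),
\end{equation}
with constants independent of the chain's length.
\end{proposition}

The proof is in App.~\ref{app:haar}. The infimum in $\Delta$ is taken after the gates are drawn, so Bob and Charlie may tailor their memories to the circuit.

\section{Extension to the thermodynamic limit}
\label{sec:limit}

\subsection{The scrambling hypothesis}

A \emph{lattice system} is a sequence of finite spin systems, indexed by $N$, that increase to an infinite lattice. The dynamics and the thermal states $\rho_N$ are of one of two types.
\begin{enumerate}
\item The dynamics come from a fixed, uniformly bounded, finite-range interaction. $\rho_N$ is the Gibbs state at an inverse temperature $0\le\beta<\infty$.
\item The dynamics repeat a fixed finite-depth circuit of local gates. $\rho_N$ is maximally mixed, and times are integers.
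\end{enumerate}
We assume that $\rho_N$ converges on local operators to a state $\omega$, as always holds along a subsequence. Translation invariance is not needed. We write $\Av_Tg:=\frac1T\int_0^Tg(t)\,dt$, with a sum over $t=0,\dots,T-1$ for circuits.

\begin{definition}
\label{def}
A lattice system \emph{scrambles} if, for all local operators $V$ and $W$ (not necessarily Hermitian) with $\omega(V)=\omega(W)=0$,
\begin{equation}
\label{eq:hyp}
\lim_{T\to\infty}\Av_T\ \omega\big(W^\dag(t)\,V^\dag\,W(t)\,V\big)=0 .
\end{equation}
\end{definition}

The hypothesis includes no rate of decay, and the OTOC may oscillate forever. We assume nothing about two-point functions, higher-point OTOCs, or energy eigenstates.

\subsection{Uncertainty relation for many observers}

\begin{theorem}
\label{thm:limit}
Suppose that a lattice system scrambles. Fix $\varepsilon>0$ and local observables $W_1,\dots,W_m$, none proportional to $\id$. There exist $T_0$ and $N_0$ with the following property. For all $T\ge T_0$ and $N\ge N_0$, every finite-dimensional state $\rho_{AB_1\cdots B_m}$ with $\rho_A=\rho_N$ satisfies
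\begin{equation}
\label{eq:limit}
\sum_{j=1}^m\frac{\Av_T\,I\big(W_j(t){:}B_j\big)}{H(W_j)}\le1+\varepsilon .
\end{equation}
\end{theorem}

The proof occupies Apps.~\ref{app:decay} and~\ref{app:limit}. For two observers and one observable, the theorem reads
\begin{equation}
\Av_T\big[H(W(t)|B)+H(W(t)|C)\big]\ge(1-\varepsilon)H(W).
\end{equation}
Here Bob and Charlie are guessing the same outcome. In a classical system, the left-hand side could vanish.

At infinite temperature, the theorem determines the entire tradeoff. Hand the system's purification to observer $j$ with probability $p_j$, and tell everyone who received it. The $j$th term of Ineq.~\eqref{eq:limit} then equals $p_j$. No approximate cloner or classical record beats this lottery by more than $\varepsilon$.

\subsection{Kicked Ising example}

Place qubits on the sites $x=0,1,2,\dots$, and draw independent fair bits $a_x$ once. Repeat the circuit
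\begin{equation}
\label{eq:ki}
U=\prod_x\mathsf H_x\ \prod_x\mathsf{CZ}_{x,x+1}\ \prod_x\mathsf S_x^{\,a_x},
\end{equation}
built from Hadamard, controlled-$Z$, and phase gates. This is a self-dual kicked Ising chain with random longitudinal fields at Clifford values.

\begin{proposition}
\label{prop:ki}
With probability one, the chain~\eqref{eq:ki} scrambles.
\end{proposition}

The proof is in App.~\ref{app:ki}. In this chain, $[W(t)V]^4=\id$ for all Pauli strings $V$ and $W$. Definition~\ref{def} can therefore hold even when higher-point OTOCs do not decay.

\section{Thermalization from scrambling}
\label{sec:therm}

Let $\mu$ be a probability distribution on times in $[0,T_\mu]$. We write $\F_\mu(V,W)$ for the operator~\eqref{eq:F} with $V_s=V(s)$, $W_t=W(t)$, and all times drawn from $\mu$. In applications of the next theorem, each $W_i$ is an observable minus its thermal mean.

\begin{theorem}
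\label{thm:therm}
Let a finite-dimensional system evolve under a fixed Hamiltonian or a repeated unitary, and let $\rho$ be stationary. Let $W_1,\dots,W_n$ be Hermitian with norm at most one. Set $F:=\sum_i\Tr[\rho\,\F_\mu(W_i,W_i)]$.
\begin{enumerate}
\item[(a)] Every ensemble of states with $\sum_xp_x\psi_x=\rho$ satisfies, for all $i$ and $T$,
\begin{equation}
\sum_xp_x\,\Av_T\big|\Tr[\psi_xW_i(t)]\big|\le F^{1/8}+T_\mu/T .
\end{equation}
\item[(b)] For each $\kappa\in(0,1)$, there is a projector $\Pi$ with $\Tr(\rho\Pi)\ge1-\kappa$ such that every state $\psi$ supported on its range satisfies, for all $i$ and $T$,
\begin{equation}
\Av_T\big|\Tr[\psi W_i(t)]\big|\le(F/\kappa)^{1/8}+T_\mu/T .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor}
Suppose that a lattice system scrambles.
\begin{enumerate}
\item[(a)] For each finite region $R$ and each $\varepsilon>0$, there exist $T_0$ and $N_0$ as follows. For every $N\ge N_0$, there is a projector $\Pi_N$ with $\Tr(\rho_N\Pi_N)\ge1-\varepsilon$ such that every state $\psi$ supported on its range obeys
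\begin{equation}
\Av_T\,\big\|\psi(t)|_R-\rho_N|_R\big\|_1\le\varepsilon\qquad\text{for all }T\ge T_0 .
\end{equation}
The same bound holds on average over every ensemble with mean $\rho_N$.
\item[(b)] The Connes--Narnhofer--Thirring entropy~\cite{CNT} of the unit-time evolution, in the state $\omega$, is zero.
\end{enumerate}
\end{corollary}

Both statements are proved in App.~\ref{app:therm}.

\textbf{Relation to typicality:} The absolute values stand inside the time averages, so the states are nearly thermal at most individual times. Haar-random states have this property for kinematic reasons~\cite{PSW}. The range of $\Pi_N$, however, contains states far from equilibrium. For qubits at infinite temperature, it has a subspace of relative dimension at least $\frac12-\varepsilon$ in which a chosen spin points exactly upward. States outside the range, such as scars, may fail to thermalize.

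\textbf{The role of the OTOC:} Decay of two-point functions would not suffice. In a brickwork circuit of swap gates, all connected two-point functions of local operators vanish at late times. Yet no computational-basis state thermalizes. The correlator in Theorem~\ref{thm:therm}, unlike that in~\cite{Vikram}, involves no projector onto initial states. It is built from the observables alone, at times up to $T_\mu$, and it controls arbitrarily long evolutions.

\textbf{Dynamical entropy:} Classical chaos goes together with positive Kolmogorov--Sinai entropy. Corollary~\ref{cor}(b) shows that scrambling forces this quantum generalization of it to vanish. Vanishing was known for particular algebraic models, including free shifts~\cite{Stormer} and highly anticommutative shifts~\cite{NST}. Cao argued, heuristically and numerically, that a simplified version of the entropy vanishes when a local operator is monitored under generic dynamics~\cite{Cao}. The corollary derives the vanishing of the full entropy from the four-point OTOC.

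\section{Discussion}

OTOC decay and entropic uncertainty are linked at order one. A small averaged OTOC forces nearly a full bit of uncertainty on two observers with arbitrary quantum memories. In the thermodynamic limit, time-averaged decay of all local four-point OTOCs forces the many-observer relation, thermalization on a subspace of nearly full weight, and zero dynamical entropy.

Three limitations suggest further work. First, we have not established Definition~\ref{def} for any time-independent Hamiltonian. For a given finite system, however, the averaged OTOCs in Theorems~\ref{thm:main} and~\ref{thm:therm} can in principle be computed or measured. Second, Theorem~\ref{thm:limit} gives no rate, since its hypothesis contains none. A quantitative version might relate $T_0$ to the scrambling time. Third, our converse concerns an OTOC averaged over an algebra. We do not know the weakest condition on OTOCs that implies Ineq.~\eqref{eq:limit}.

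\appendix

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:conv}}
\label{app:main}

A \emph{contraction} is an operator of norm at most one. The first lemma formalizes the butterfly argument. Its repeated use of the Cauchy--Schwarz inequality parallels the box-norm estimate of combinatorics~\cite{Gowers}.

\begin{lemma}
\label{lem:fly}
Let $V_s$ and $W_t$ be Hermitian contractions on $A$. Let $b_s$ and $c_t$ be contractions on $B$ and $C$. Set $P=\E_sV_sb_s$ and $Q=\E_tW_tc_t$. Every vector $\xi$ of norm at most one, possibly involving a further system, satisfies
\begin{equation}
\|PQ\xi\|\le\ev{\xi|\F|\xi}^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
Since $c_t$ commutes with $P$, we have $PQ\xi=\E_t\,c_tPW_t\xi$. Since the $b_s$ commute with $W_t$,
\begin{align}
\|PQ\xi\|^2\le\E_t\|PW_t\xi\|^2
&=\E_{s,s'}\ev{\xi|\,b_s^\dag b_{s'}\ \E_tW_tV_sV_{s'}W_t\,|\xi}\nonumber\\
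&\le\E_{s,s'}\|\E_tW_tV_sV_{s'}W_t\,\xi\|\le\ev{\xi|\F|\xi}^{1/2}.
\end{align}
\end{proof}

The second lemma bounds the mean-square error of an estimator by a conditional entropy. The estimator is a non-Hermitian variant of Personick's~\cite{Personick}. The integral formulas are of the kind used in~\cite{LR}. Bounded non-Hermitian variables also enter the entropy bounds of~\cite{BFF}.

\begin{lemma}
\label{lem:est}
Let $V$ be a $\pm1$-valued observable of $A$. For every state $\rho_{AB}$, some operator $b$ on $B$ satisfies
\begin{equation}
\|b\|\le\pi/2\qquad\text{and}\qquad\Tr\big(\rho_{AB}\,|\id-Vb|^2\big)\le H(V|B).
\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma=\rho_B$ and $\delta=\Tr_A(V\rho_{AB})$, so that $-\sigma\le\delta\le\sigma$. Restrict $B$ to the support of $\sigma$. We have $\Tr(\rho_{AB}|\id-Vb|^2)=1-g(b)$, where
\begin{equation}
g(b):=2\,{\rm Re}\Tr(\delta b)-\Tr(\sigma b^\dag b)
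\end{equation}
is concave.

\emph{Choice of $b$.} For $0<\lambda<1$ and Hermitian $Y$, define the map $\mathcal J_Y(X):=\lambda YX+(1-\lambda)XY$. If $Y\ge0$, then $\mathcal J_Y\ge0$ in the Hilbert--Schmidt inner product. Set
\begin{equation}
b_\lambda:=\mathcal J_\sigma^{-1}(\delta)=\int_0^\infty e^{-\lambda u\sigma}\,\delta\,e^{-(1-\lambda)u\sigma}\,du .
\end{equation}
Write $\delta=\sigma^{1/2}D\sigma^{1/2}$ with $\|D\|\le1$. Since $\int_0^\infty\sigma e^{-2\lambda u\sigma}du=\id/(2\lambda)$, the Cauchy--Schwarz inequality gives $\|b_\lambda\|\le1/[2\sqrt{\lambda(1-\lambda)}]$.

In an eigenbasis of $\sigma$,
\begin{equation}
\chi(\lambda):=\Tr(\delta b_\lambda)=\sum_{i,j}\frac{|\delta_{ij}|^2}{\lambda\sigma_i+(1-\lambda)\sigma_j},\qquad
\chi(\lambda)-\Tr(\sigma b_\lambda^\dag b_\lambda)=-\lambda\chi'(\lambda).
\end{equation}
The function $\chi$ is convex and symmetric about $1/2$. For $\lambda\le1/2$, therefore, $\chi'(\lambda)\le0$ and $g(b_\lambda)\ge\chi(\lambda)$. Put $b:=2\int_0^{1/2}b_\lambda\,d\lambda$. Then $\|b\|\le\pi/2$, and concavity gives
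\begin{equation}
g(b)\ge\bar\chi:=\int_0^1\chi(\lambda)\,d\lambda .
\end{equation}

\emph{Comparison with the entropy.} Let $\phi(r):=\frac12\sum_\pm\Tr[(\sigma\pm r\delta)\ln(\sigma\pm r\delta)]$. The unnormalized conditional states are $(\sigma\pm\delta)/2$, so
\begin{equation}
1-H(V|B)=\frac{\phi(1)-\phi(0)}{\ln2}.
\end{equation}
We have $\phi'(0)=0$. The identity $\frac{\ln x-\ln y}{x-y}=\int_0^1\frac{d\lambda}{\lambda x+(1-\lambda)y}$ gives, for $0\le r<1$,
\begin{equation}
\phi''(r)=\frac12\sum_\pm\int_0^1\Tr\big[\delta\,(\mathcal J_\sigma\pm r\mathcal J_\delta)^{-1}(\delta)\big]\,d\lambda\le\frac{\bar\chi}{1-r^2}.
\end{equation}
The inequality holds because $-\mathcal J_\sigma\le\mathcal J_\delta\le\mathcal J_\sigma$, and $\frac12\sum_\pm(1\pm rx)^{-1}\le(1-r^2)^{-1}$ for $|x|\le1$. Thus $\phi(1)-\phi(0)=\int_0^1(1-r)\phi''(r)\,dr\le\bar\chi\ln2$. Hence $1-H(V|B)\le g(b)$.
\end{proof}

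For a unit vector $\xi$ and any vectors $a_1,\dots,a_m$, expanding $\|\xi-\sum_ja_j\|^2\ge0$ gives
\begin{equation}
\label{eq:bessel}
\sum_j\big(1-\|\xi-a_j\|^2\big)\le1+\sum_{j\ne k}\ev{a_j|a_k}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\xi$ purify $\rho_{ABC}$. Choose $b_s$ and $c_t$ by Lemma~\ref{lem:est}, and set $P=\E_sV_sb_s$ and $Q=\E_tW_tc_t$. By convexity,
\begin{equation}
\|\xi-P\xi\|^2\le\E_sH(V_s|B),\qquad\|\xi-Q\xi\|^2\le\E_tH(W_t|C).
\end{equation}
Lemma~\ref{lem:fly}, applied to $2b_s^\dag/\pi$ and $2c_t/\pi$, gives $|\ev{P\xi|Q\xi}|\le\|P^\dag Q\xi\|\le(\pi/2)^2F^{1/4}$. Substitute $a_1=P\xi$ and $a_2=Q\xi$ into Ineq.~\eqref{eq:bessel}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Decompose the system's Hilbert space as $\bigoplus_k\mathcal H_k\otimes\mathcal K_k$, such that the algebra consists of the operators $\bigoplus_kX_k\otimes\id$. Consider the state
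\begin{equation}
d^{-1/2}\sum_{k,i,j}\ket{k,i,j}_A\,\ket{k,i}_B\,\ket{k,j}_C ,
\end{equation}
where $i$ and $j$ label bases of $\mathcal H_k$ and $\mathcal K_k$. Bob predicts each $V_s$ perfectly by measuring the transposes of its blocks.

Write $\bar W_t:=\E_u\,u^\dag W_tu=\bigoplus_k\id\otimes w_k$. Charlie's marginal $\sigma$ is a scalar in each block, and $\Tr_A(W_t\rho_{AC})=\sigma\bigoplus_kw_k^{\mathsf T}$. His conditional states therefore commute. With $h_2$ the binary entropy,
\begin{equation}
H(W_t|C)=\tau\Big[h_2\Big(\frac{\id+\bar W_t}{2}\Big)\Big]\le1-\frac{\tau(\bar W_t^2)}{2\ln2}.
\end{equation}
Finally, $\E_t\tau(\bar W_t^2)=\E_t\tau(W_t\bar W_t)=F_{\rm alg}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:haar}}
\label{app:haar}

By the light cone, we may work on an infinite chain. We use the standard description of operator spreading~\cite{NVH,vK}. Expand a unitary in Pauli strings, as $\sum_py_p\,p$, and evolve it through Haar-random layers. After one layer, $\E\,y_p^*y_{p'}=0$ for $p\ne p'$. The weights $\E|y_p|^2$ evolve as a Markov chain on strings. A gate whose input is the identity outputs the identity. Any other gate is \emph{active} and outputs a uniformly random nonidentity two-qubit string. The uniform distribution on strings is stationary.

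The rightmost descendant of an active gate performs a random walk that steps rightward with probability $12/15$. Its velocity is $3/5$. The leftmost descendant behaves symmetrically. By Hoeffding's inequality, a single-site string returns to itself after $n$ layers with probability $O(e^{-cn})$, for some $c>0$. For $y$ and $z$ as in Eq.~\eqref{eq:F4}, it follows that
\begin{equation}
\label{eq:twopt}
\E|\tau(y)|^2=O(e^{-c|s-s'|}),\qquad\E|\tau(z)|^2=O(e^{-c|t-t'|}).
\end{equation}

Next, take any string that is nontrivial somewhere in $[-T,T]$. We claim that, after $5T$ layers, its restriction to $[-T,T]$ is uniform up to total-variation error $O(e^{-cT})$. Couple all initial strings by drawing one output per gate, used whenever that gate is active. Compare our string with one that starts nontrivial everywhere. Every gate active for ours is active for the latter.

Conversely, fix a gate that is initially active for our string and touches $[-T,T]$. Consider a later gate that lies between its two extreme lines of descendants and is active for the everywhere-nontrivial string. This gate has a line of active ancestors reaching the first layer. By planarity, that line meets one of the two extreme lines. So the gate is active for our string too.

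The two evolved strings thus agree between the extreme lines. After $5T$ layers, these lines enclose $[-T,T]$, except with probability $O(e^{-cT})$. The same comparison applies to a stationary string, which is nontrivial somewhere in $[-T,T]$ except with probability $4^{-2T-1}$. The claim follows.

Now express $y$ and $z$ as operators at time $6T$. Then $z$ is supported in $[-T,T]$ and depends only on later layers. The operator $y$ depends only on earlier layers, and at time $T$ it was supported in $[-T,T]$. The average of $\tau(z^\dag pzp)$ over uniformly random strings $p$ is $|\tau(z)|^2$. Separating the identity component of $y$, we obtain
\begin{equation}
\E\,\tau(z^\dag y^\dag zy)\le\E|\tau(y)|^2+\E|\tau(z)|^2+O(e^{-cT}).
\end{equation}
Averaging over the four times and using Eq.~\eqref{eq:twopt} gives $\E F=O(1/T)$. Theorem~\ref{thm:main} and Jensen's inequality give the bound on $\E\Delta$. \qed

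\section{From the four-point OTOC to the averaged OTOC}
\label{app:decay}

We use these standard facts about lattice systems~\cite[Secs.~5.3 and~6.2]{BR}. The finite-volume evolutions of a local operator converge in norm, uniformly on bounded time intervals. The limit $\omega$ is stationary and is either a Kubo--Martin--Schwinger state or a trace. In its Gelfand--Naimark--Segal representation, $\omega(X)=\ev{\Omega|X|\Omega}$, and the local operators generate a von Neumann algebra $\M$ with commutant $\M'$. Both $\M\Omega$ and $\M'\Omega$ are dense. In particular, $\omega(X^\dag X)>0$ for every nonzero $X\in\M$. Time evolution takes the form $X(t)=\mathsf U_tX\mathsf U_t^\dag$, where $\mathsf U_t\Omega=\Omega$.

We call $X$ \emph{centered} if $\omega(X)=0$.

\begin{lemma}
\label{lem:unif}
Let $X_1,\dots,X_n\in\M$ be contractions, and let $\eta>0$. There is a $\Gamma$ such that, for all times $u_1,\dots,u_n$ and all contractions $Y\in\M$,
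\begin{equation}
\|Y\,X_1(u_1)\cdots X_n(u_n)\,\Omega\|\le\eta+\Gamma\|Y\Omega\| .
\end{equation}
\end{lemma}

\begin{proof}
We induct on $n$; the case $n=0$ is trivial. Choose a nonzero $a\in\M'$ with $\|X_n\Omega-a\Omega\|\le\eta/2$. Then $a(u_n)\in\M'$, and $\|X_n(u_n)\Omega-a(u_n)\Omega\|\le\eta/2$. Commuting $a(u_n)$ to the left bounds the left-hand side by
\[
\eta/2+\|a\|\,\|YX_1(u_1)\cdots X_{n-1}(u_{n-1})\Omega\| .
\]
Apply the inductive hypothesis with accuracy $\eta/(2\|a\|)$.
\end{proof}

\begin{lemma}
\label{lem:rules}
Suppose that the system scrambles. As $T\to\infty$:
\begin{enumerate}
\item[(a)] $\Av_T|\ev{\varphi|Y(\pm t)|\psi}|\to0$ for all centered $Y\in\M$ and all vectors $\varphi,\psi$.
\item[(b)] $\Av_T\,W(t)XW(t)\to\omega(W^2)\,\omega(X)\,\id$ weakly, for all $X\in\M$ and all centered Hermitian $W\in\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first extend Eq.~\eqref{eq:hyp} to all centered $V,W\in\M$. By Kaplansky's density theorem, they are strong limits of bounded sequences of local operators $V_n,W_n$. Subtracting the means, which tend to zero, makes these centered. By Lemma~\ref{lem:unif},
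\begin{equation}
V_nW_n(t)\Omega-VW(t)\Omega=V_n\mathsf U_t(W_n-W)\Omega+(V_n-V)W(t)\Omega\to0
\end{equation}
uniformly in $t$. In the same way, $W_n(t)V_n\Omega=\mathsf U_tW_nV_n(-t)\Omega$ converges uniformly to $W(t)V\Omega$. The OTOC is the inner product of $VW(t)\Omega$ and $W(t)V\Omega$. So it is a uniform limit of local OTOCs, and Eq.~\eqref{eq:hyp} extends.

(a) Let $e\in\M$ be Hermitian, centered, and time-independent. Taking $V=W=e$ gives $\omega(e^4)=0$, so $e=0$. Every time-independent element of $\M$ is therefore a scalar.

Suppose that $\mathsf U_t\psi=e^{i\lambda t}\psi$ for some nonzero $\psi\perp\Omega$. Choose a centered $X\in\M$ with $\ev{\psi|X|\Omega}\ne0$. Let $u$ be a weak limit point of $\Av_T\,e^{-i\lambda t}X(t)$. Then $u$ is centered, $u(t)=e^{i\lambda t}u$, and $\ev{\psi|u|\Omega}\ne0$. Hence $u^\dag u$ is time-independent and equals a positive scalar. The OTOC with $V=W=u$ is then the constant $\omega(u^\dag u^\dag uu)>0$, a contradiction.

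So $\mathsf U_t$ has no eigenvector orthogonal to $\Omega$. Wiener's theorem gives (a) for $\psi=\Omega$. For $\psi=a\Omega$ with $a\in\M'$, move $a$ onto $\varphi$. Such vectors $\psi$ are dense.

(b) For $X=\id$, apply (a) to $W^2-\omega(W^2)$. Now let $X$ be centered, and put $L_T:=\Av_TW(t)XW(t)$. The OTOC is a sesquilinear form in $V$. Polarization therefore gives $\omega(L_TY)\to0$ for all centered $Y\in\M$. Also,
\[
\omega(L_T)=\Av_T\ev{W\Omega|X(-t)|W\Omega}\to0
\]
by (a). The $L_T$ are bounded and $\M\Omega$ is dense, so $\ev{\Omega|L_T|\psi}\to0$ for every $\psi$. For $a\in\M'$, then, $\ev{a\Omega|L_T|\psi}=\ev{\Omega|L_T|a^\dag\psi}\to0$. Density of $\M'\Omega$ completes the proof.
\end{proof}

\begin{lemma}
\label{lem:mu}
Suppose that the system scrambles. Fix $\eta>0$ and a finite set of centered Hermitian local contractions. Some distribution $\mu$ on a bounded interval $[0,T_\mu]$ satisfies $\omega(\F_\mu(V,W))\le\eta$ for all $V,W$ in the set.
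\end{lemma}

\begin{proof}
The quantity $\omega(\F_\mu(V,W))$ is the average over four independent times of
\begin{equation}
\omega\big(W_tV_{s'}V_sW_t\,W_{t'}V_sV_{s'}W_{t'}\big).
\end{equation}
Each time occurs exactly twice. Lemma~\ref{lem:rules}(b) evaluates the long-time average over any one of them, with the other three fixed:
\begin{equation}
\label{eq:four}
\begin{aligned}
t:&\quad\omega(W^2)\,\omega(V_{s'}V_s)\,\omega(W_{t'}V_sV_{s'}W_{t'}),\\
t':&\quad\omega(W^2)\,\omega(V_sV_{s'})\,\omega(W_tV_{s'}V_sW_t),\\
s:&\quad\omega(V^2)\,\omega(W_tW_{t'})\,\omega(W_tV_{s'}^2W_{t'}),\\
s':&\quad\omega(V^2)\,\omega(W_tW_{t'})\,\omega(V_sW_tW_{t'}V_s).
\end{aligned}
\end{equation}
Each line has modulus at most $|\omega(V_sV_{s'})|$ or $|\omega(W_tW_{t'})|$. By Lemma~\ref{lem:rules}(a), these bounds have zero long-time average in either argument.

Let $\mu$ be the equal mixture of the uniform distributions on $[0,T_1],\dots,[0,T_L]$. The average splits into $L^4$ terms, according to the component from which each time is drawn. The terms with a repeated component contribute at most $6/L$ in total.

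Send $T_L\to\infty$, then $T_{L-1}\to\infty$, and so on. Consider a term with four distinct components. The first limit that affects it produces one line of Eq.~\eqref{eq:four}, by dominated convergence. A later limit sends that line's bound to zero. The iterated upper limit of the term's modulus is therefore zero. Only finitely many terms and pairs $(V,W)$ occur. So we can take $L>12/\eta$ and then choose finite $T_1,\dots,T_L$ for which the distinct-component terms total at most $\eta/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}

Let $\Pi^j_w$ be the spectral projectors of $W_j$. Set $\pi^j_w:=\Tr(\rho_N\Pi^j_w)$ and $\tilde\Pi^j_w:=\Pi^j_w-\pi^j_w\id$. Since $\omega$ is faithful, there are constants $p,h>0$ such that $\pi^j_w\ge p$ and $H(W_j)\ge h$ for all large $N$. Fix $0<\eta<1/2$. Let $\mu$ be a distribution on $[0,T_\mu]$, to be chosen in Step 4. Let $\xi$ purify the given state, and write $\ev{\cdot}$ for expectation values in $\xi$.

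\textbf{Step 1: Entropies as expectation values.} We use a regularized version of the conditional-entropy operator of~\cite{CA}. Fix $j$, and suppress that index where possible. Restrict $B_j$ to the support of its marginal $\sigma$. Let $\sigma_{w,t}$ be its normalized state given the outcome $w$ of $W_j(t)$. Define
\begin{equation}
\hat\sigma_{w,t}:=(1-\eta)\sigma_{w,t}+\eta\sigma,\qquad
z_{w,t}:=\frac{\log\sigma-\log(\pi_w\hat\sigma_{w,t})}{H(W_j)} .
\end{equation}
We have $\sum_w\pi_w\hat\sigma_{w,t}=\sigma$, so $\eta\pi_w\sigma\le\pi_w\hat\sigma_{w,t}\le\sigma$. The logarithm is operator-monotone and operator-concave. Hence
\begin{equation}
0\le z_{w,t}\le\Lambda:=\frac1h\log\frac1{\eta p},\qquad\sum_w\pi_wz_{w,t}\ge\id .
\end{equation}
With $t$ drawn from $\mu$, set
\begin{equation}
Z_j:=\E_t\sum_w\Pi_w(t)\,z_{w,t},\qquad G_j:=\E_t\sum_w\pi_wz_{w,t},\qquad D_j:=Z_j-G_j=\sum_w\E_t\,\tilde\Pi_w(t)\,z_{w,t}.
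\end{equation}
Then $0\le Z_j\le\Lambda$ and $1\le G_j\le\Lambda$, and $G_j$ acts on $B_j$ alone. Since $\hat\sigma_{w,t}\ge(1-\eta)\sigma_{w,t}$ and $-\log(1-\eta)\le2\eta$,
\begin{equation}
\label{eq:Z}
\ev{Z_j}\le\frac{\E_tH(W_j(t)|B_j)}{H(W_j)}+\frac{2\eta}{h}.
\end{equation}

\textbf{Step 2: Reduction to overlaps.} Let $f_0(x):=\max\{0,1-\sqrt x\}$ and $a_j:=f_0(Z_j)\xi$. Then $\|\xi-a_j\|^2=\ev{\min\{1,Z_j\}}\le\ev{Z_j}$. Inequalities~\eqref{eq:bessel} and~\eqref{eq:Z} give
\begin{equation}
\label{eq:step2}
\sum_j\frac{\E_tI(W_j(t){:}B_j)}{H(W_j)}\le1+\frac{2m\eta}{h}+\sum_{j\ne k}|\ev{a_j|a_k}| .
\end{equation}

\textbf{Step 3: Overlaps are bounded by OTOCs.} Choose a real polynomial $f$ with $|f-f_0|\le\eta$ on $[0,\Lambda]$. Put $K_j:=f(Z_j)-f(G_j)$. Since $f_0(G_j)=0$, we have $\|K_j-f_0(Z_j)\|\le2\eta$. Therefore
\begin{equation}
|\ev{a_j|a_k}|\le|\ev{K_jK_k}|+6\eta .
\end{equation}
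Use the telescoping identities
\begin{equation}
Z^n-G^n=\sum_{q+r=n-1}Z^qDG^r=\sum_{q+r=n-1}G^rDZ^q ,
\end{equation}
the first for $K_j$ and the second for $K_k$. They express $K_jK_k$ as a linear combination, determined by $f$, of terms
\begin{equation}
Z_j^{q}\,(D_jG_j^{r})\,(G_k^{r'}D_k)\,Z_k^{q'},
\end{equation}
with all exponents below $\deg f$.

The leftmost factor has norm at most $\Lambda^q$. The rightmost factor is an average over times, and a sum over outcomes, of products $xc$. Here $x=\Pi^k_{w_1}(u_1)\cdots\Pi^k_{w_{q'}}(u_{q'})$ acts on $A$, and $c$ acts on $B_k$ with $\|c\|\le\Lambda^{q'}$. Absorb $G_j^r$ into the memory operators in $D_j$. Absorb $G_k^{r'}$ and $c$ into those in $D_k$. For $j\ne k$, Lemma~\ref{lem:fly} then applies to the vector $x\xi$, and yields
\begin{equation}
\label{eq:KK}
|\ev{K_jK_k}|\le C\,\sup_{w,w',x}\Big(\Tr\big[\rho_N\,x^\dag\,\F_\mu(\tilde\Pi^j_w,\tilde\Pi^k_{w'})\,x\big]\Big)^{1/4}.
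\end{equation}
The products $x$ have fewer than $\deg f$ factors, at times in $[0,T_\mu]$. The constant $C$ depends only on $f$, $\Lambda$, and the numbers of outcomes. It does not depend on $\mu$, $N$, or the memories.

\textbf{Step 4: Choice of $\mu$.} Fix $\mu$ and let $N\to\infty$. The traces in Ineq.~\eqref{eq:KK} converge, uniformly in $x$, to $\|\F_\mu^{1/2}x\Omega\|^2$, with the projectors centered in $\omega$. Apply Lemma~\ref{lem:unif} to the finitely many lists of projectors that can form $x$. It gives a $\Gamma$, independent of $\mu$ and of the times, such that
\begin{equation}
\|\F_\mu^{1/2}x\Omega\|\le\tfrac13(\eta/C)^2+\Gamma\,\omega(\F_\mu)^{1/2}.
\end{equation}
By Lemma~\ref{lem:mu}, we can choose $\mu$ so that the last term is at most $\frac13(\eta/C)^2$ for all $j,k,w,w'$. For all sufficiently large $N$, then, $|\ev{K_jK_k}|\le\eta$. The right-hand side of Ineq.~\eqref{eq:step2} is at most $1+2m\eta/h+7m^2\eta$, for every extension of $\rho_N$.

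\textbf{Step 5: Uniform time averages.} Evolving $A$ for a time $u$ produces another extension of $\rho_N$. The bound therefore persists if $\mu$ is shifted by $u$. Average over $u\in[0,T]$. Every function $g$ with values in $[0,1]$ obeys
\begin{equation}
\label{eq:shift}
\Big|\frac1T\int_0^T\E_t\,g(u+t)\,du-\Av_Tg\Big|\le\frac{T_\mu}{T},
\end{equation}
and likewise in discrete time. The left-hand side of Ineq.~\eqref{eq:limit} is thus at most $1+2m\eta/h+7m^2\eta+mT_\mu/T$. Choose $\eta$ small, and then $T_0$ large. \qed

\section{Proof of Proposition~\ref{prop:ki}}
\label{app:ki}

The chain turns out to realize one of Powers's binary shifts~\cite{Powers}. Regard Pauli strings, up to phases, as vectors over $\mathbb F_2$. Let $z_x$ represent $\sigma^z_x$, and let $\alpha$ represent one step of evolution. Then $\alpha^{-1}z_x$ represents $\sigma^x_x$. With $J:=\alpha+\alpha^{-1}$ and $z_{-1}:=0$,
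\begin{equation}
Jz_x=z_{x-1}+a_xz_x+z_{x+1}.
\end{equation}
Every string is therefore $p(\alpha)z_0$ for some Laurent polynomial $p$. The polynomial is unique, since the space of strings is infinite-dimensional.

\textbf{The commutation sequence:} Let $s_t\in\mathbb F_2$ equal one if $\sigma^z_0(t)$ anticommutes with $\sigma^z_0$. Define polynomials in $J$ by $\phi_0=0$, $\phi_1=1$, and $\phi_{t+1}=J\phi_t+\phi_{t-1}$. Induction gives $\alpha^t=\phi_t\alpha+\phi_{t-1}$ and $J\phi_t=\alpha^t+\alpha^{-t}$.

The first identity implies $s_t=z_0\cdot\phi_tz_0$, where the dot product is taken in the basis $\{z_x\}$. The second implies $\phi_{2n}=J\phi_n^2$ and $\phi_{2n+1}+\phi_{2n-1}=J^2\phi_n^2$. Put $v=\phi_nz_0$. The matrix of $J$ is symmetric, so, modulo two,
\begin{equation}
s_{2n}=v\cdot Jv=\sum_xa_xv_x,\qquad s_{2n+1}+s_{2n-1}=Jv\cdot Jv=\sum_x(Jv)_x=v_0+\sum_xa_xv_x .
\end{equation}
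Since $v_0=s_n$, we obtain a recursion of the type found by Wang and Massey~\cite{WM}:
\begin{equation}
\label{eq:rec}
s_1=1,\qquad s_{2n+1}=s_{2n}+s_{2n-1}+s_n\quad(n\ge1).
\end{equation}
The vector $v$ is supported on $x\le n-1$, has $v_{n-1}=1$, and depends only on $a_0,\dots,a_{n-2}$. So the $s_{2n}$ are independent fair bits. Together with Eq.~\eqref{eq:rec}, this fixes the distribution of the sequence.

Let $\theta_0=1$, let $\theta_1,\theta_3,\theta_5,\dots$ be independent fair bits, and let $\theta_{2n}=\theta_n$. The sequence $\theta_{t-1}+\theta_t+\theta_{t+1}$ satisfies Eq.~\eqref{eq:rec}, and its even terms are independent fair bits. It therefore has the same distribution as $(s_t)_{t\ge1}$, and we may identify the two.

\textbf{Pauli OTOCs:} Let $V$ and $W$ be nonidentity strings, with polynomials $p$ and $q$. For large $t$,
\begin{equation}
F_{V,W}(t)=(-1)^{\sum_{k\in S}\theta_{t+k}} .
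\end{equation}
Here $S$ is the set of exponents in the nonzero Laurent polynomial $p(\alpha^{-1})q(\alpha)(\alpha^{-1}+1+\alpha)$. For large $t$, the integers $t+k$ with $k\in S$ have distinct odd parts. So $\E[F_{V,W}(t)F_{V,W}(t')]=0$ for large $t$ and $t'$, unless $t'+k'=2^j(t+k)$ for some $k,k'\in S$ and $j\in\mathbb Z$.

For each $t\le T$, only $O(\log T)$ values of $t'\le T$ are exceptional. Hence $\E(\Av_TF_{V,W})^2=O(\log T/T)$. The Borel--Cantelli lemma gives almost-sure convergence to zero along $T=n^2$. Boundedness extends the convergence to all $T$. There are only countably many pairs of strings.

\textbf{General operators:} Expand centered local $V$ and $W$ in nonidentity strings. A term of the OTOC contains strings $p,p'$ from $V$ and $q,q'$ from $W$. Its trace vanishes unless $\alpha^t(q+q')=p+p'$. For large $t$, this forces $p=p'$ and $q=q'$. Only the Pauli OTOCs remain. \qed

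\section{Proofs of Theorem~\ref{thm:therm} and Corollary~\ref{cor}}
\label{app:therm}

We need a noncommutative maximal ergodic inequality~\cite{Lance,Yeadon}. For completeness, we give a finite-dimensional version of Yeadon's argument.

\begin{lemma}
\label{lem:max}
In the setting of Theorem~\ref{thm:therm}, let $X\ge0$ and $\kappa\in(0,1)$. Some projector $\Pi$ satisfies $\Tr(\rho\Pi)\ge1-\kappa$ and $\|\Pi\,[\Av_TX(t)]\,\Pi\|\le\Tr(\rho X)/\kappa$ for all $T$.
\end{lemma}

\begin{proof}
First let time be discrete, with unitary $U$. Fix $\lambda>\Tr(\rho X)/\kappa$ and an integer $K$. Put $S_n:=\sum_{t=0}^{n-1}[X(t)-\lambda]$. Among operators $\gamma_1,\dots,\gamma_K\ge0$ with $\sum_n\gamma_n\le\rho$, choose a maximizer of $\sum_n\Tr(\gamma_nS_n)$. Let $\Pi$ project onto the support of $\rho-\sum_n\gamma_n$.

A small multiple of any pure state in that support may be added to $\gamma_n$. Maximality therefore gives $\Pi S_n\Pi\le0$ for all $n\le K$.

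The operators $\gamma_n':=U\gamma_{n+1}U^\dag$, with $\gamma'_K:=0$, are also admissible. Their value equals the maximum minus $\sum_n\Tr[\gamma_n(X-\lambda)]$, so this sum is nonnegative. Hence $\lambda\sum_n\Tr\gamma_n\le\Tr(\rho X)$, and
\begin{equation}
\Tr(\rho\Pi)\ge1-\sum_n\Tr\gamma_n\ge1-\kappa .
\end{equation}
Take a limit point of the projectors as $K\to\infty$ and $\lambda\downarrow\Tr(\rho X)/\kappa$.

In continuous time, apply this result to $\Av_hX(t)$ with time step $h=2^{-k}$. A limit point as $k\to\infty$ works for all dyadic $T$, and so for all $T$ by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:therm}]
Let $X:=\sum_i\F_\mu(W_i,W_i)$. Fix $i$ and a state $\psi$, with purification $\xi$. In Lemma~\ref{lem:fly}, take both families to be $W_i(s)$, and let $b_s=c_s$ be the sign of $\Tr[\psi W_i(s)]$. Then $P=Q$ is Hermitian, and
\begin{equation}
\big(\E_s|\Tr[\psi W_i(s)]|\big)^2=\ev{\xi|P|\xi}^2\le\|P^2\xi\|\le[\Tr(\psi X)]^{1/4}.
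\end{equation}
Apply this bound to $\psi$ evolved for a time $u$, and average over $u\in[0,T]$. Jensen's inequality and Ineq.~\eqref{eq:shift} give
\begin{equation}
\label{eq:every}
\Av_T\big|\Tr[\psi W_i(t)]\big|\le\big(\Tr[\psi\,\Av_TX(t)]\big)^{1/8}+T_\mu/T .
\end{equation}
Averaging over an ensemble, with Jensen's inequality and the stationarity of $\rho$, gives (a). Lemma~\ref{lem:max} gives (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) Take a Hermitian basis of the operators on $R$, with norms at most $1/2$. Subtract their means in $\rho_N$ to obtain the $W_i$. The trace distance on $R$ is at most a constant times $\sum_i|\Tr[\psi W_i(t)]|$. By Lemma~\ref{lem:mu} and convergence to the thermodynamic limit, one distribution $\mu$ makes $F$ as small as we wish for all large $N$. Apply Theorem~\ref{thm:therm} with $\kappa=\varepsilon$, and take $T_0\gg T_\mu$.

(b) The proof of Theorem~\ref{thm:therm}(a) does not use finite dimensionality. It applies to every finite decomposition $\omega=\sum_xp_x\omega_x$ into states of the infinite system. With Lemma~\ref{lem:mu}, it gives
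\begin{equation}
\label{eq:ens}
\sup_{\{p_x,\omega_x\}}\ \sum_xp_x\,\Av_T\big|\omega_x(W(t))-\omega(W)\big|\to0
\end{equation}
for every local $W$. Norm approximation extends Eq.~\eqref{eq:ens} to quasilocal $W$. For Hamiltonians, the statement also holds for averages over integer times. Indeed, $W(k)$ differs in norm from its average over $[k,k+h]$ by an amount that vanishes as $h\to0$, uniformly in $k$.

We recall the definition of the entropy~\cite{CNT}. Let $\gamma$ be a unital completely positive map from a finite-dimensional algebra into the quasilocal algebra. Let $\gamma_k$ be $\gamma$ followed by evolution for a time $k$. Consider finite decompositions of $\omega$ labeled by tuples $x=(x_0,\dots,x_{n-1})$. Define $H_n$ as the supremum, over these decompositions, of
\begin{equation}
H(x_0,\dots,x_{n-1})-\sum_kH(x_k)+\sum_k\chi_k .
\end{equation}
Here $\chi_k$ is the Holevo information about $x_k$ carried by the states $\omega_x\circ\gamma_k$. The dynamical entropy is $\sup_\gamma\lim_nH_n/n$.

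The Shannon terms sum to at most zero. Also, $\chi_k$ is at most the Holevo information about the entire label $x$. Therefore
\begin{equation}
\frac{H_n}{n}\le\sup_{\{p_x,\omega_x\}}\ \frac1n\sum_{k,x}p_x\big[S(\omega\circ\gamma)-S(\omega_x\circ\gamma_k)\big].
\end{equation}
Apply Eq.~\eqref{eq:ens} to the images under $\gamma$ of a basis. The average of $\|\omega_x\circ\gamma_k-\omega\circ\gamma\|$ over $x$ and $k$ then tends to zero, uniformly in the decomposition. On a fixed finite-dimensional algebra, the von Neumann entropy is bounded and uniformly continuous. Hence $H_n/n\to0$.
\end{proof}

\end{document}
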